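# How Many Dimensions Do Tunnels Need? Sharp Limits of Domain Augmentation for Manifold Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal near a $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$ can be denoised by minimizing its distance to a point of $\mathcal M$. Wang et al. (2025) escape the spurious minimizers of this problem by scanning a list of *tunnels*, at a cost proportional to a geometric quantity they call the *vista number*. We ask whether the tunnels can instead be built into a smooth domain $\mathcal M'\supset\mathcal M$, so that local descent alone succeeds, and we determine how large $\dim\mathcal M'$ must be. (i) Under Gaussian noise of any level, dimension $d+1$ suffices for every manifold, with probability arbitrarily close to one. (ii) To handle every input within a fixed fraction of the reach, the worst-case dimension is $\sqrt{2D}+O(1)$ for fixed $d$. In terms of the vista number $n$, it is $\Theta(d+\sqrt n)$. (iii) Removing saddle points as well can require the full dimension $D$, even under Gaussian noise. The constructions replace jumps by thin handles and use Nikodym sets to confine the failures to a set of small measure.

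## 1 Introduction

Many denoisers rest on the premise that clean signals lie on a low-dimensional manifold $\mathcal M$. The natural estimate from a noisy input $x$ is then the minimizer of $\varphi_x(q)=\frac12\|q-x\|^2$ over $\mathcal M$. Local descent avoids an exhaustive search of $\mathcal M$, but it can stop far from the answer.

Wang et al. (2025) address this with *mixed-order traversal*. Their analyzed algorithm descends to an approximate critical point, evaluates $\varphi_x$ at the far end of every tunnel leaving that point, and descends again. When $\sigma\sqrt D$ is small compared with the reach, it denoises nearly optimally. Its zero-order step costs $D$ times the vista number, which counts how often $\mathcal M$ meets one of its own normal spaces.

They motivate tunnels with a picture, their Figure 4, in which the domain is enlarged until local descent reaches the global minimizer. The picture treats one test point. A smooth enlargement serving all test points would make zero-order steps unnecessary. However, a tunnel built for one input can contain local minimizers for another.

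We determine how far this idea can be taken.

| Requirement on the enlarged domain | Worst-case dimension |
|---|---|
| No spurious minimizers, with high probability under Gaussian noise | $d+1$ |
| No spurious minimizers, for all bounded noise | $\sqrt{2D}+O(1)$ for fixed $d$ |
| The same, for vista number of order $n$ | $\Theta(d+\sqrt n)$ |
| No distant minimizers or saddles, with high probability | $D$ |

These results concern the optimization landscape. The constructions assume that $\mathcal M$ is known, and we do not bound their size or the number of descent steps.

## 2 Relationship to the Literature

The closest work is Wang et al. (2025), from which we take the model, the vista number and the idea of augmenting the domain. Their tunnels are related to navigable graphs. There, lower bounds are known for graphs on the data points (Diwan et al., 2024), and added Steiner points are known to help (Daliri et al., 2026). Those results concern discrete searches and do not address smooth domains.

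Enlarging a search space is a familiar way to remove spurious minimizers. Levin et al. (2022) give a general theory of smooth lifts. Sharp thresholds are known for structured problems, including a square-root threshold for the Burer–Monteiro rank (Boumal et al., 2016; Waldspurger & Waters, 2020). One added neuron can remove the bad minimizers of a training loss (Liang et al., 2018), although the iterates may then escape to infinity (Kawaguchi & Kaelbling, 2020). In our setting the manifold is arbitrary, the objective remains a squared distance, and one compact domain serves all inputs. We know of no earlier dimension bounds for this problem.

We borrow three ideas.

- Many small handles can add a nonlocal term to the Laplacian. This is known in spectral geometry (Notarantonio, 1998; see the references in Exner & Khrabustovskyi, 2025), and our radial correctors follow Cioranescu & Murat (1982). We need a pointwise differential inequality, which we prove directly.
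- Counting first and second derivatives is Kuiper's (1970) method for bounding the codimension of tight immersions.
- Null sets containing a punctured hyperplane through every point are due to Falconer (1986).

## 3 Problem Formulation

Let $\mathcal M\subset\mathbb R^D$ be a smooth, compact, connected manifold without boundary, of dimension $1\le d<D$ and reach $\tau$. We observe $x=x_\natural+z$ with $x_\natural\in\mathcal M$. Write $\mathcal P(x)$ for the nearest point of $\mathcal M$ when it is unique, and $P_{T_q}$ for the projection onto $T_q\mathcal M$.

The *vista number* $\operatorname{vis}_\rho(\mathcal M)$ is the maximum, over $q\in\mathcal M$, of the number of intrinsic balls of radius $\tau/4$ needed to cover
$$\{y\in\mathcal M:\|P_{T_q}(y-q)\|\le\rho\}.$$
This is the stable vista number of Wang et al. with dilation $\rho$ and covering radius $\tau/4$.

**Definition 3.1 (Augmentation).** An *augmentation* is a smooth submanifold $\mathcal M'\subset\mathbb R^D\times\mathbb R^N$, without boundary and closed as a subset, that contains $\mathcal M$. Any $N\ge0$ is allowed. We identify $\mathbb R^D$ with $\mathbb R^D\times\{0\}$ and write $\pi$ for the projection onto it. The objective on $\mathcal M'$ is $\varphi_x(p)=\frac12\|p-x\|^2$.

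The added coordinates act as a penalty for leaving $\mathcal M$. Our constructions use them, and our lower bounds allow them.

**Definition 3.2 (Traps).** A *trap* of a function is a critical point with positive semidefinite Hessian. An augmentation is *$\epsilon$-benign at $x$* if $\mathcal P(x)$ is defined and every trap of $\varphi_x$ on $\mathcal M'$ lies within $\epsilon$ of $\mathcal P(x)$.

Every local minimizer is a trap. The augmentation is fixed before $x$ is seen, and we consider three goals.

**[A1] Gaussian noise:** for every $x_\natural$, the augmentation is benign with high probability over $z\sim\mathcal N(0,\sigma^2I)$.

**[A2] Bounded noise:** it is benign whenever $\|z\|\le\rho$.

**[A3] First-order stopping:** for every $x_\natural$, with high probability, the only critical points far from $x$ are nondegenerate local maximizers.

## 4 Tunnels as Smooth Handles

Lift a point $p$ to $\hat p=(\pi p,\frac12\|p\|^2)\in\mathbb R^{D+1}$. Then
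$$\varphi_x(p)=\ell_x(\hat p),\qquad \ell_x(u,t)=t-\langle x,u\rangle+\tfrac12\|x\|^2 .$$
Every objective is thus an affine function of one map. Write $e=(0,1)$ for the vertical vector and $\Omega=\{(u,t):t>\frac12\|u\|^2\}$. Where the Laplacian of the lifted map points straight down, every $\varphi_x$ is strictly superharmonic and has no trap.

**Challenge I: Tunnels create new traps.** We replace a jump by many thin handles, each mapped to an arc that bends slightly upward. Every $\ell_x$ is strictly concave along such an arc. Near their ends, the handles collectively add a jump term to the Laplacian (Lemma C.1).

**Challenge II: Minimizers must exist somewhere.** No function on a compact manifold is strictly superharmonic everywhere. We confine the exceptions to shallow bowls. A $k$-dimensional bowl uses its first and second derivatives to test $k(k+3)/2-1$ linear functions of the input. It has a trap only for inputs in a thin slab around an affine subspace. When $k\ge\sqrt{2D}$, that subspace can be a single point.

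**Challenge III: Slabs reach distant inputs.** When $k=1$, each slab surrounds a hyperplane. The slabs must cover the inputs, while their distant parts must have a union of small measure. Nikodym sets provide such an arrangement.

## 5 Theoretical Analysis

**Main Results.**

**Theorem 5.1 (One extra dimension).** *For every $\mathcal M$ and all $\sigma,\epsilon,\beta>0$, there is a compact augmentation of dimension $d+1$ with the following property. For every $x_\natural\in\mathcal M$, it is $\epsilon$-benign at $x_\natural+z$ with probability at least $1-\beta$ over $z\sim\mathcal N(0,\sigma^2I)$.*

**Theorem 5.2 (Square-root law).** *For $0<\rho\le\tau/8$ and $0<\epsilon\le\tau/4$, let $m_\star$ be the least dimension of an augmentation that is $\epsilon$-benign at every $x\in\mathbb R^D$ within $\rho$ of $\mathcal M$.*

1. *Every $\mathcal M$ satisfies*
$$m_\star\le d+\Big\lceil\sqrt{2\min\{D,\ d+2\operatorname{vis}_\rho(\mathcal M)\}}\Big\rceil .$$
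2. *For all $d<D$ and every value of $\rho/\tau$, some $\mathcal M$ has $m_\star(m_\star+3)/2\ge D$. In particular, $m_\star>\sqrt{2D}-\frac32$.*
3. *For all $d,n\ge1$, some $\mathcal M$ has $n\le\operatorname{vis}_\rho(\mathcal M)\le Cn$ and $m_\star\ge c(\rho/\tau)\sqrt n$. Here $c,C>0$ are absolute constants.*

**Theorem 5.3 (Saddles persist below full dimension).** *For all $d<D$ and $A\ge1$, there is a manifold $\mathcal M$ such that every augmentation of dimension less than $D$ fails at some $x_\natural\in\mathcal M$ in the following way. For every $x\in\mathbb R^D$ with $\|x-x_\natural\|\le\tau$, the function $\varphi_x$ has a critical point at distance at least $A\tau$ from $x$ that is not a nondegenerate local maximizer.*

**Interpretation.** The dimension in Theorem 5.1 is optimal, since a $d$-dimensional augmentation has $\mathcal M$ as a component and retains all its traps. The theorem assumes nothing about the noise level or the vista number.

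By compactness, every sufficiently accurate second-order point on a benign domain lies within $2\epsilon$ of $\mathcal P(x)$. Riemannian trust regions find such a point from any initialization (Boumal et al., 2019). When $\|z\|\le\tau/2$, Fact A.1 gives $\|\mathcal P(x)-x_\natural\|\le2\|P_{T_{x_\natural}}z\|$. Local descent therefore attains error $O(\sigma\sqrt d)$ in the noise regime of Wang et al.

Theorem 5.2 shows that allowing a small failure probability changes the answer. For a guarantee over all bounded noise, $n$ tunnels per landmark can be traded for about $\sqrt n$ dimensions, and in general for no fewer.

Theorem 5.3 concerns the points at which a gradient-based stopping rule halts. Whenever $\|z\|\le\tau$ with high probability, it rules out [A3] below dimension $D$. The ambient space itself satisfies [A3], so the bound is sharp.

Finally, the vista number still constrains the conditioning of a low-dimensional augmentation.

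**Proposition 5.4.** *Let $\mathcal M$ be the manifold of Theorem 5.2(3), and let $\mathcal M'$ be an augmentation of dimension $m$ with extrinsic curvature at most $\kappa'$. There are $q,x\in\mathcal M$ with $\|q-x\|=1/\sqrt2$ such that, on $\mathcal M'$,*
$$\|\operatorname{grad}\varphi_x(q)\|\le\sqrt{m/n},\qquad \operatorname{Hess}\varphi_x(q)\succeq(1-m\kappa'/\sqrt n)\,I .$$

## 6 Conclusions

Under Gaussian noise, one additional smooth dimension can replace every zero-order tunnel. Protection against all bounded noise obeys a square-root law, and removing saddles can require the whole ambient dimension. It remains open how the number of handles and the conditioning in Theorem 5.1 must depend on $\beta$, and whether such domains can be learned efficiently from noisy samples.

## References

- Boumal, N., Absil, P.-A., and Cartis, C. Global rates of convergence for nonconvex optimization on manifolds. *IMA J. Numer. Anal.*, 2019.
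- Boumal, N., Voroninski, V., and Bandeira, A. The non-convex Burer–Monteiro approach works on smooth semidefinite programs. *NeurIPS*, 2016.
- Chang, A., Csörnyei, M., Héra, K., and Keleti, T. Small unions of affine subspaces and skeletons via Baire category. arXiv:1701.01405, 2017.
- Cioranescu, D. and Murat, F. Un terme étrange venu d'ailleurs. *Collège de France Seminar*, 1982.
- Daliri, M., Daneshvaramoli, M., Dutta, P., Liberty, E., Musco, C., Musco, C., and Suel, T. On worst-case guarantees for graph-based nearest-neighbor search. arXiv:2610.38133, 2026.
- Diwan, H., Gou, J., Musco, C., Musco, C., and Suel, T. Navigable graphs for high-dimensional nearest neighbor search: constructions and limits. *NeurIPS*, 2024.
- Exner, P. and Khrabustovskyi, A. A geometric approximation of non-local interface and boundary conditions. arXiv:2505.19016, 2025.
- Falconer, K. J. Sets with prescribed projections and Nikodym sets. *Proc. London Math. Soc.*, 53:48–64, 1986.
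- Federer, H. Curvature measures. *Trans. Amer. Math. Soc.*, 93:418–491, 1959.
- Kawaguchi, K. and Kaelbling, L. Elimination of all bad local minima in deep learning. *AISTATS*, 2020.
- Kuiper, N. H. Minimal total absolute curvature for immersions. *Invent. Math.*, 10, 1970.
- Levin, E., Kileel, J., and Boumal, N. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512, 2022.
- Liang, S., Sun, R., Lee, J. D., and Srikant, R. Adding one neuron can eliminate all bad local minima. *NeurIPS*, 2018.
- Notarantonio, L. Spectrum of compact manifolds with high genus. arXiv:math/9804094, 1998.
- Waldspurger, I. and Waters, A. Rank optimality for the Burer–Monteiro factorization. *SIAM J. Optim.*, 2020.
- Wang, S., Avagyan, M., Shen, Y., Lamy, A., Wang, T., Márka, S., Márka, Z., and Wright, J. Fast, accurate manifold denoising by tunneling Riemannian optimization. *ICML*, 2025. arXiv:2502.16819.

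# Appendix

## A Main Claims

We use two published facts.

**Fact A.1** (Federer, 1959, Theorems 4.8 and 4.18). The reach satisfies
$$\tau=\inf_{q\ne y\in\mathcal M}\frac{\|y-q\|^2}{2\operatorname{dist}(y-q,T_q\mathcal M)} .$$
For a unit normal $\nu$ at $q$, the open ball of radius $\tau$ about $q+\tau\nu$ misses $\mathcal M$, and $\mathcal P(q+t\nu)=q$ for $0\le t<\tau$. The map $\mathcal P$ is $2$-Lipschitz within distance $\tau/2$ of $\mathcal M$.

**Fact A.2** (Falconer, 1986; see also Chang et al., 2017). For $D\ge2$ there is a Lebesgue-null set $E\subset\mathbb R^D$ such that every $y\in\mathbb R^D$ lies on a hyperplane $\Pi_y$ with $\Pi_y\setminus\{y\}\subset E$.

Both upper bounds come from the following criterion, proved in Appendix B.

**Proposition A.3.** *Let $X\subset\mathbb R^D$ be a compact set on which $\mathcal P$ is defined. Let $k\ge1$ and $K=k(k+3)/2-1$. Suppose that:*

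*(a) For each $y\in\mathbb R^D$ there is a $K\times D$ matrix $L_y$ such that, if $x\in X$ and $L_y(x-y)=0$, then $y\in X$ and $\mathcal P(y)=\mathcal P(x)$.*

*(b) There are $K\times D$ matrices $J_q$, continuous in $q\in\mathcal M$, such that $J_q(x-q)\ne0$ on*
$$Z=\{(q,x)\in\mathcal M\times X:\ x-q\perp T_q\mathcal M,\ q\ne\mathcal P(x)\}.$$

*Then for every $\epsilon>0$, some compact augmentation of dimension $d+k$ is $\epsilon$-benign at every $x\in X$.*

**Proof of Theorem 5.1.** Almost every $x$ lies off $\mathcal M$, has a unique nearest point, and makes $\varphi_x|_{\mathcal M}$ a Morse function. For such an $x$, almost every unit vector $v$ satisfies $\langle v,x-q\rangle\ne0$ at each of the finitely many critical points $q$. By Fubini's theorem, one $v$ works for almost every $x$. Fix it, and let $E'$ be the null set on which any of these properties fails.

Choose a ball $B$ that contains $x_\natural+z$ with probability at least $1-\beta/2$ for every $x_\natural$. Choose a compact set $X\subset B\setminus(E\cup E')$ with
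$$\operatorname{vol}(B\setminus X)\le\tfrac\beta2(2\pi\sigma^2)^{D/2}.$$
Then $x_\natural+z\in X$ with probability at least $1-\beta$.

Apply Proposition A.3 with $k=K=1$. Condition (b) holds with $J_q=v^{\top}$. For (a), let $L_y$ be a normal to $\Pi_y$. Since $X$ misses $E$, any $x\in X\cap\Pi_y$ equals $y$. ∎

**Proof of Theorem 5.2(1).** Let $X$ be the closed $\rho$-neighborhood of $\mathcal M$, and put $n=\operatorname{vis}_\rho(\mathcal M)$. Since $K\ge k^2/2$, it suffices to verify (a) and (b) when $K\ge D$ and when $K\ge d+2n$. In the first case, use the identity matrix padded with zero rows. Now assume $K\ge d+2n$.

For $(q,x)\in Z$, Fact A.1 gives $\|x-q\|\ge\tau$, and then $\rho\ge\operatorname{dist}(x,\mathcal M)\ge2\tau-\|x-q\|$. Thus
$$\|x-q\|\ge2\tau-\rho\quad\text{on }Z. \tag{1}$$
In particular, $Z$ is compact. Also $\|P_{T_q}(\mathcal P(x)-q)\|\le\rho$ on $Z$. Hence for each $q$ there are centers $c_1(q),\dots,c_n(q)$ with
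$$\min_i\|x-c_i(q)\|\le\tau/4+\rho\le3\tau/8\quad\text{whenever }(q,x)\in Z. \tag{2}$$

*Condition (a).* Let $q$ be any nearest point to $y$. Take as rows of $L_y$ a basis of $T_q\mathcal M$, the vector $y-q$, and the vectors $c_i(q)-y$. Suppose $x\in X$ and $L_y(x-y)=0$. Then $x-q\perp T_q\mathcal M$.

If $q\ne\mathcal P(x)$, then (1) gives
$$2\tau-\rho\le\|x-y\|+\operatorname{dist}(y,\mathcal M)\le2\|x-y\|+\rho .$$
So $\|x-y\|\ge7\tau/8$. By (2), $\langle c_i(q)-y,x-y\rangle>0$ for some $i$, a contradiction. Hence $q=\mathcal P(x)$. Since $y-q\perp x-y$, we get $\|y-q\|\le\|x-q\|\le\rho$. Therefore $y\in X$ and $\mathcal P(y)=q$.

*Condition (b).* For $(q,x)\in Z$, put $\xi=(x-q)/\|x-q\|$. By (1) and (2), $\xi$ is within $1/5$ of the span of the vectors $c_i(q)-q$. The projector $S$ onto this span therefore satisfies $\langle\xi,S\xi\rangle>3/4$. Since $Z$ is compact, the same projector works for all nearby $q$. A partition of unity gives smooth matrices $S(q)\succeq0$ with trace at most $n$ and $\langle\xi,S(q)\xi\rangle>3/4$ on $Z$.

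Let $S_+(q)$ be the positive part of $S(q)-\frac34I$. It is continuous, and $S_+(q)\xi\ne0$ on $Z$. Given $q_0$, choose a threshold in $(\frac12,\frac34)$ that is not an eigenvalue of $S(q_0)$. Near $q_0$, the eigenspaces above this threshold form a smooth bundle of rank at most $2n$ that contains the range of $S_+(q)$.

Finitely many such neighborhoods cover $\mathcal M$. The corresponding unit sphere bundles have dimension at most $d+2n-1<K$, so almost every $K\times D$ matrix $R$ annihilates none of their vectors. Take $J_q=RS_+(q)$. ∎

The lower bounds in Theorem 5.2 use Kuiper's count.

**Lemma A.4.** *For each point $p$ of an $m$-dimensional augmentation, there is a subspace $O_p\subset\mathbb R^D$ of dimension at most $m(m+3)/2$ with the following property. For $v\perp O_p$, the functions $\varphi_x$ and $\varphi_{x+v}$ have the same first and second derivatives at $p$. In particular, each $p\in\mathcal M$ is a nondegenerate local minimizer of $\varphi_{p+v}$.*

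*Proof.* Let $O_p$ be spanned by the first and second partial derivatives of $\pi$ at $p$ in a chart. The difference $\varphi_{x+v}-\varphi_x$ equals $-\langle v,\pi(\cdot)\rangle$ up to a constant. Finally, $\varphi_p$ has zero gradient and identity Hessian at $p$. ∎

This lemma also explains why Nikodym sets appear. If an augmentation is benign at $x$, its minimizer $p$ remains a trap along all of $x+O_p^\perp$. Benignness must then fail on that subspace wherever $\mathcal P$ is more than $2\epsilon$ from $\mathcal P(x)$.

**Proof of Theorem 5.2(2).** Lemma E.2 gives manifolds $\mathcal M_R\supset\mathbb Z^D\cap[-R,R]^D$ with reach in $[c_D,\sqrt D]$. For a fixed ratio $\rho/\tau$, we have $\rho\ge\rho_0$ for some $\rho_0\in(0,1)$ independent of $R$.

For a unit vector $v$, apply the pigeonhole principle to the multiples of $\sqrt D\,v$ in $\mathbb R^D/\mathbb Z^D$. If $R$ is large in terms of $D$ and $\rho_0$, it gives $t\in[\sqrt D,R-1]$ with $\operatorname{dist}(tv,\mathbb Z^D)\le\rho_0$.

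If $m(m+3)/2<D$, we may choose $v\perp O_0$. Then $x=tv$ lies within $\rho$ of $\mathcal M_R$, and the origin is a nondegenerate local minimizer of $\varphi_x$. But $\|\mathcal P(x)\|\ge\sqrt D-\rho>\epsilon$. ∎

**Proof of Theorem 5.2(3).** Take the closed polygon with successive vertices $-e_0,e_0,e_1,\dots,e_{2n}$, where the $e_i$ are orthonormal. Its angles are $45^\circ$ or $60^\circ$, and nonadjacent edges are separated by an absolute constant. Round the corners smoothly at a small absolute scale.

The resulting curve $\Gamma$ has length $O(n)$. It contains the origin and the orthogonal vectors $b_i=(e_{2i-1}+e_{2i})/2$, which are normal to $\Gamma$ at the origin. By Fact A.1, its reach lies in $[c,1]$. Let $\mathcal M=\Gamma$ if $d=1$. Otherwise let $\mathcal M$ be the product of $\Gamma$ with a unit sphere through the origin of $\mathbb R^d$, which has the same reach.

The $b_i$ have mutual distance $1$, so $\operatorname{vis}_\rho\ge n$. Each set in the definition of $\operatorname{vis}_\rho$ lies in the product of $\Gamma$ with two caps of radius $\arcsin\rho\le\tau/7$. Hence $\operatorname{vis}_\rho\le Cn$.

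For an augmentation of dimension $m$,
$$\sum_i\|P_{O_0}b_i\|^2\le\tfrac12\dim O_0\le m^2 .$$
If $m\le\rho\sqrt n$, then some $x=b_i-P_{O_0}b_i$ lies within $\rho$ of $b_i$. The origin is a trap of $\varphi_x$, while $\|\mathcal P(x)\|\ge1/\sqrt2-2\rho>\epsilon$. Therefore $m_\star>\rho\sqrt n\ge c(\rho/\tau)\sqrt n$. ∎

**Proof of Proposition 5.4.** Let $T$ and $\mathrm{II}$ be the tangent space and second fundamental form of $\mathcal M'$ at $q=0$. There, $\varphi_{b_i}$ has gradient $-P_Tb_i$ and Hessian $I-\langle b_i,\mathrm{II}\rangle$. By polarization, each entry of $\mathrm{II}$ in an orthonormal basis has norm at most $\kappa'$. Bessel's inequality gives
$$\sum_{i=1}^n\left(\frac{\|P_Tb_i\|^2}{m}+\frac{\|\langle b_i,\mathrm{II}\rangle\|_F^2}{(m\kappa')^2}\right)\le1 .$$
Take $x=b_i$ for an index whose term is at most $1/n$. ∎

## B Construction Analysis

**Proof of Proposition A.3.** We build a map into $\mathbb R^{D+1}$, attach handles, and then realize the result as the lift of an embedding.

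**A convex lower boundary.** Choose $\mu\in(0,1)$ with $\mu\operatorname{dist}(y,\mathcal M)^2<\epsilon^2/2$ on $X$. Let $H$ be the convex conjugate of
$$\psi(y)=\tfrac\mu2\|y\|^2+(1-\mu)\max_{q\in\mathcal M}\big(\langle y,q\rangle-\tfrac12\|q\|^2\big).$$
Since $\psi$ is $\mu$-strongly convex and $\psi\le\frac12\|\cdot\|^2$, the gradient $\nabla H$ is $1/\mu$-Lipschitz and $H\ge\frac12\|\cdot\|^2$. Put
$$a(u)=(u,H(u)),\qquad \Lambda_uv=(v,\langle\nabla H(u),v\rangle),\qquad \mathcal C=\{(u,t):t>H(u)\}\subset\Omega .$$
The Lipschitz bound gives
$$a(u)+\Lambda_uv+te\in\mathcal C\quad\text{if }t>\|v\|^2/(2\mu). \tag{3}$$

Suppose $q=\mathcal P(y)$ is defined. Then $\psi$ is differentiable at $y$, so the only $u$ with $\nabla H(u)=y$ is $u=\mu y+(1-\mu)q$. Direct calculation gives $a(u)=\mu\hat y+(1-\mu)\hat q$. In particular, $\nabla H(q)=q$ and $a(q)=\hat q$ on $\mathcal M$. Moreover,
$$y=\nabla H(u)\in X\ \Longrightarrow\ \ell_{\mathcal P(y)}(a(u))=\tfrac\mu2\operatorname{dist}(y,\mathcal M)^2<\epsilon^2/4 . \tag{4}$$

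Fix $z_0\in\mathcal C$. Choose a closed ball $U\supset\mathcal M$ so large that $\ell_x(a(u))\ge\ell_x(z_0)+1$ for all $u\notin U$ and $x\in X$.

**Uniform margins.** There are $\eta>0$, matrices $L^u$ for $u\in U$, and a smooth family $J_q$, all of norm at most one, such that for every $x\in X$,
$$\ell_{\mathcal P(x)}(a(u))\ge\epsilon^2/4\ \Longrightarrow\ \|L^u(x-\nabla H(u))\|\ge\eta, \tag{5}$$
$$\|q-\mathcal P(x)\|\ge\epsilon/2\ \Longrightarrow\ \max\{\|P_{T_q}(x-q)\|,\|J_q(x-q)\|\}\ge\eta . \tag{6}$$

Indeed, $\mathcal P$ is continuous on $X$, so the pairs satisfying either hypothesis form a compact set. By (a) and (4), the matrix $L_{\nabla H(u_0)}$ gives a positive margin in (5) at $u_0$, and hence near $u_0$. Take a finite subcover of $U$ and rescale. For (6), use (b), rescale, and approximate $J_q$ uniformly by a smooth family.

Let $g,b,c_*$ and the ball $\mathbb B\subset\mathbb T^k$ be as in Lemma E.1. Set
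$$\theta=\frac{c_*\eta}{2\|b\|_{C^2}},\qquad C_g=1+\max\|\Delta g\|,\qquad t_0=\frac{\theta\mu}{2C_g^2}.$$
By (3), the compact set
$$\mathcal Z=\{z_0\}\cup\{a(u)+t_0(-\Lambda_uv+\tfrac\theta2e):u\in U,\ \|v\|\le C_g\}$$
lies in $\mathcal C$. Every point of the open set $\mathcal C$ lies on a horizontal chord of the graph of $H$. By compactness, there is a finite set $S\subset\mathbb R^D$ with
$$\mathcal Z\subset\operatorname{int}\operatorname{conv}a(S). \tag{7}$$
All these choices are now fixed, and $\delta>0$ will be sufficiently small.

**The pieces.** Let $\Sigma$ be a disjoint union of copies of $\mathcal M\times\mathbb T^k$, with one main copy and one copy for each $u\in S$. Use the product metric with lengths in $\mathcal M$ multiplied by $1/\delta$. Define $F_0:\Sigma\to\mathbb R^{D+1}$ as follows.

- On the *main piece*, put $G(q,s)=q+\delta J_q^\top g(s)$ and
$$F_0=\big(G,\tfrac12\|G\|^2+\delta\theta b(s)\big)=a(q)+\delta\big(\Lambda_qJ_q^\top g(s)+\theta b(s)e\big)+O(\delta^2).$$
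The error is $O(\delta^2)$ in $C^2$.
- On an *anchor piece*, where $u\in S\cap U$, put
$$F_0=a(u)+\delta\big(\Lambda_u(L^u)^\top g(s)+\theta(1+b(s))e\big).$$
- On a *far piece*, where $u\in S\setminus U$, put $F_0=a(u)+\delta e$.

Let $V$ consist of the far pieces and the regions $\{s\notin\mathbb B\}$ of the other pieces. By (3) and the properties of $b$, the map $F_0$ takes values in $\Omega$ except at $s=0$ on the main piece.

**Attaching handles.** On the part of $V$ in an anchor piece or the main piece,
$$\Delta F_0=\delta(\Lambda_uv-\theta e)+O(\delta^2).$$
Here $v=(L^u)^\top\Delta g$ on an anchor piece, while $u=q$ and $v=J_q^\top\Delta g$ on the main piece. Choose a continuous $\chi_0:\mathbb T^k\to[0,1]$ that vanishes near $\mathbb B$ and equals one on the support of $\Delta g$. Set
$$\chi=\delta\chi_0/t_0,\qquad \zeta=F_0+t_0(-\Lambda_uv+\tfrac\theta2e).$$
Then
$$\Delta F_0+\chi(\zeta-F_0)=-\delta\theta(1-\chi_0/2)e+O(\delta^2).$$
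On the far pieces, set $\chi=1$ and $\zeta=z_0$.

The last display and the choice of $U$ verify inequality (8) of Lemma C.1. The set $F_0(V)$ has a point within $O(\delta)$ of each point of $a(S)$, and $\zeta$ stays within $O(\delta)$ of $\mathcal Z$. So (7) gives $\zeta\in\operatorname{conv}F_0(V)$. The lemma produces a compact manifold $\Sigma'$ and a map $F$ for which every trap of $\ell_x\circ F$, $x\in X$, lies in the unmodified set $\Sigma\setminus V$.

**Locating the traps.** On an anchor piece,
$$\ell_x\circ F_0=\text{const}+\delta\big(\langle L^u(\nabla H(u)-x),g\rangle+\theta b\big).$$
By Lemma E.1 and (5), a trap there forces $\ell_{\mathcal P(x)}(a(u))<\epsilon^2/4$.

At a trap $(q,s)$ of the main piece, differentiation in $q$ gives $\|P_{T_q}(x-q)\|=O(\delta)<\eta$. Also, $s$ is a trap of $\langle J_q(q-x),g\rangle+\theta b+O(\delta)$, so Lemma E.1 gives $\|J_q(x-q)\|<\eta$. By (6), $\|q-\mathcal P(x)\|<\epsilon/2$.

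In both cases, for small $\delta$, the trap satisfies $\ell_{\mathcal P(x)}(F)<\epsilon^2/2$.

**Embedding.** Write $F=(G,\frac12\|G\|^2+h)$ on all of $\Sigma'$. Then $h>0$ except at $s=0$ on the main piece. Choose a neighborhood $N_0=\{|s|\le s_0\}$ of that set on which $h=\delta\theta|s|^2$ and $(G,s)$ is an injective immersion.

Let $\iota$ embed $\Sigma'$ in a Euclidean space. Let $\chi_1$ be a smooth cutoff that equals one on $N_0$ and is supported in $\{|s|<1\}$ on the main piece. Let $\chi_2\ge0$ be smooth and vanish exactly on $N_0$. Define
$$Y=(\chi_1s,\ \chi_2,\ \chi_2\iota),\qquad W=\sqrt{2h}\,Y/\|Y\| .$$
On $N_0$ we have $W=(\sqrt{2\delta\theta}\,s,0,0)$, so $W$ extends smoothly across $s=0$. The middle coordinate of $W$ is nonzero exactly off $N_0$, where $\iota$ is recovered by division.

Thus $(G,W)$ is an embedding. Its image contains $\mathcal M$, and its lift is $F$. Every trap $p$ of $\varphi_x$ therefore satisfies $\frac12\|p-\mathcal P(x)\|^2<\epsilon^2/2$. ∎

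## C Handle Analysis

**Lemma C.1.** *Let $\Sigma$ be a compact Riemannian manifold without boundary, possibly disconnected, of dimension $m\ge2$. Let $V\subset\Sigma$ be open, let $X\subset\mathbb R^D$ be compact, and let $F_0:\Sigma\to\mathbb R^{D+1}$ be smooth with $F_0(\overline V)\subset\Omega$. Let $\chi\ge0$ be continuous with compact support in $V$, and let $\zeta:V\to\operatorname{conv}F_0(V)$ be continuous. Suppose that for some $c_0>0$,*
$$\Delta(\ell_x\circ F_0)+\chi\cdot(\ell_x\circ\zeta-\ell_x\circ F_0)\le-c_0\quad\text{on }V,\text{ for all }x\in X. \tag{8}$$
*Then one can attach finitely many handles inside $V$, turning $V$ into $V'$, and find a smooth map $F$ that equals $F_0$ near $\Sigma\setminus V$, such that $F(V')\subset\Omega$ and no $\ell_x\circ F$ with $x\in X$ has a trap in $V'$.*

*Proof.* Fix $\epsilon_0>0$ so that the linear part of each $\ell_x$, $x\in X$, has norm at most $c_0/(2\epsilon_0)$. Fix a smooth $\phi\ge0$ supported in $(\frac12,1)$ with $\int_{\mathbb R^m}\phi(|y|)\,dy=1$. The scale $r$ will tend to zero last.

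**Placing the handles.** For all small $r$ we find points $p_j$ in a fixed compact subset of $V$, matched in pairs $j\leftrightarrow j'$, and weights $0<\omega_j\le C$. The points are $cr$-separated, with $c,C$ independent of $r$. With $\phi_j=\phi(\operatorname{dist}(\cdot,p_j)/r)$, they satisfy
$$\Big\|\sum_j\omega_j\phi_j\,\big(F_0(p_{j'})-F_0(p_j)\big)-\chi(\zeta-F_0)\Big\|_\infty\le\epsilon_0 . \tag{9}$$

A partition of unity first approximates $\chi(\zeta-F_0)$ uniformly by $\sum_{i=1}^nf_i\,(F_0(y_i)-F_0)$. Here $y_i\in V$, and the $f_i\ge0$ are continuous with compact support in $V$.

Take a maximal $\lambda r$-separated subset of $\Sigma$, with its Voronoi cells. For each of its points $p$ and each $i$ with $f_i(p)>0$, place a *departure point* within $\lambda r/4$ of $p$. Keep these points $\lambda r/(4n)$ apart, and assign the weight $f_i(p)\operatorname{vol}(\text{cell})/r^m$. Over the $i$-th family, $\sum\omega_j\phi_j$ is a Riemann sum for a mollification of $f_i$. It equals $f_i+O(\lambda)+o(1)$ uniformly. Fix $\lambda$ small.

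There are $O(r^{-m})$ departure points. Match each point of the $i$-th family to an *arrival point* in a fixed small ball about $y_i$, on which $F_0$ is nearly constant. A volume count allows all points to be $cr$-separated for a small fixed $c$. Only $O(c^{-m})$ points lie within $r$ of any location, so a small fixed weight on the arrival points makes their contribution negligible. This proves (9).

**Radial correctors.** Let $\Psi$ vanish on $[1,\infty)$ and satisfy
$$\Psi'(\varrho)=-\varrho^{1-m}\int_\varrho^1\phi(a)a^{m-1}\,da\qquad(0<\varrho\le1).$$
Then $\Psi''+\frac{m-1}{\varrho}\Psi'=\phi$. Near zero, $\Psi'$ is a negative multiple of $\varrho^{1-m}$. Consequently $\Psi\to\infty$ at zero, $\varrho|\Psi'|\le C(1+\Psi)$, and $|\Psi'|\ge\Psi$ for small $\varrho$.

Put $t_j=\omega_jr^2\Psi(\operatorname{dist}(\cdot,p_j)/r)$. Since $\Delta\operatorname{dist}=(m-1)/\operatorname{dist}+O(\operatorname{dist})$,
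$$\Delta t_j=\omega_j\phi_j+O(r^2+t_j)\quad\text{away from }p_j. \tag{10}$$
At each location only $O(1)$ of the $t_j$ are nonzero. At distance at least $cr/2$ from $p_j$, we have $t_j=O(r^2)$, $|\nabla t_j|=O(r)$ and $\Delta t_j=O(1)$.

Let $\alpha,\vartheta\in(0,\frac14)$ be constants chosen below. The *cores* $\{t_j\ge\vartheta\}$ have radius $o(r)$, so they are disjoint. On the $j$-th core,
$$|\nabla t_j|\ge t_j/r\ge\vartheta/r. \tag{11}$$
Outside all cores, $\sum_jt_j\le\vartheta+O(r^2)$.

**The new map.** Define the arcs
$$\gamma_j(t)=(1-t)F_0(p_j)+tF_0(p_{j'})+\alpha t(1-t)e .$$
Outside the cores, set
$$F=F_0+\sum_j\big(\gamma_j(t_j)-\gamma_j(0)\big).$$
On the $j$-th core, set
$$F=\gamma_j(t_j)+\kappa(t_j)E_j,\qquad E_j=F_0-F_0(p_j)+\sum_{i\ne j}\big(\gamma_i(t_i)-\gamma_i(0)\big).$$
Here $\kappa$ is a smooth cutoff equal to one below $\vartheta$ and zero above $2\vartheta$. The two formulas agree smoothly.

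Delete each ball $\{t_j\ge1-2\vartheta\}$, including its center. Identify the shell $\{2\vartheta<t_j<1-2\vartheta\}$ with its partner, using $t_{j'}=1-t_j$ and any diffeomorphism of the spheres. This attaches a handle. The map $F$ is well defined there because $\gamma_{j'}(1-t)=\gamma_j(t)$.

**Absence of traps.** Outside the cores,
$$\Delta F=\Delta F_0+\sum_j\big(\gamma_j'(t_j)\Delta t_j-2\alpha|\nabla t_j|^2e\big).$$
By (8), (9) and (10), on this part of $V$,
$$\Delta(\ell_x\circ F)\le-c_0/2+O(\alpha+\vartheta)+o(1).$$
The implied constant does not depend on $\alpha$ or $\vartheta$. Choose them small enough to make the bound negative.

On the shell $\vartheta\le t_j\le2\vartheta$, we have $E_j=o(1)$, while $\nabla E_j$, $\Delta E_j$ and $\Delta t_j$ are bounded. Therefore
$$\Delta(\ell_x\circ F)\le-(2\alpha-o(1))|\nabla t_j|^2+O(|\nabla t_j|)+O(1).$$
By (11), this is negative for small $r$. A point with negative Laplacian is not a trap.

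On the rest of a handle, $\ell_x\circ F$ depends only on the coordinate $t_j$ and has second derivative $-2\alpha$. So there are no traps there either.

Finally, $F(V')$ lies within $O(\alpha+\vartheta)+o(1)$ of $\operatorname{conv}F_0(\overline V)$. This is a compact subset of the open convex set $\Omega$, so $F(V')\subset\Omega$ for small parameters. ∎

## D Saddle Analysis

**Proof of Theorem 5.3.** Take $\mathcal M_R$ from Lemma E.2, with $R$ large in terms of $A$ and $D$. Put $r_0=A\sqrt D$ and $w=3\sqrt D$. Suppose the conclusion fails for an augmentation $\mathcal M'$.

Then each $a\in\mathbb Z^D\cap[-R,R]^D$ has an input $x_a$ with $\|x_a-a\|\le\sqrt D$ such that every critical point of $\varphi_{x_a}$ at distance at least $r_0$ from $x_a$ is a nondegenerate local maximizer. We show that $\pi(\mathcal M')$ contains a ball, which forces $\dim\mathcal M'\ge D$.

Let $B_a(t)=\{p\in\mathcal M':\|p-x_a\|\le t\}$, a compact set. For $r_0\le t\le T$, let $\widehat B_a(t,T)$ be the union of $B_a(t)$ with those components of $\mathcal M'\setminus B_a(t)$ that lie inside $B_a(T)$. These sets have three properties.

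**Monotonicity.** If $B_{a'}(t')\subset B_a(t)$ and $B_{a'}(T')\subset B_a(T)$, then $\widehat B_{a'}(t',T')\subset\widehat B_a(t,T)$. This holds because enlarging the inner ball only shrinks the components of its complement.

**Retraction.** The set $B_a(T)$ strongly deformation retracts onto $\widehat B_a(t,T)$.

To see this, run gradient ascent in a component of $\mathcal M'\setminus B_a(t)$. Each trajectory either eventually lies outside $B_a(T)$ or converges to one of finitely many maximizers in $B_a(T)$. These outcomes define disjoint open sets, so only one occurs in the component. Thus a component with a critical point in $B_a(T)$ lies in $\widehat B_a(t,T)$. In the other components, the part inside $B_a(T)$ has no critical point in its closure. The normalized descending flow retracts it to level $t$.

**Small projection.** For fixed $a,t,T$ and large $R$, every $p\in\widehat B_a(t,T)$ satisfies $\|\pi p-x_a\|\le t+1$.

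We may assume $p\notin B_a(t)$ and $\pi p\ne x_a$. Let $\nu$ be the unit vector along $\pi p-x_a$. Choose a lattice point $b$ with $\|x_b-x_a-\frac R2\nu\|\le w$.

Descend $\varphi_{x_b}$ from $p$, first stepping off $p$ if it is a maximizer. A strictly descending trajectory cannot accumulate at a local maximizer, so it reaches $B_b(r_0)$. For large $R$ it therefore leaves $B_a(T)$, and it must meet $B_a(t)$ on the way. Hence $\|p-x_b\|\ge\|x_a-x_b\|-t$. Squaring gives
$$R\,\|\pi p-x_a\|\le T^2+2wT+t(R+2w),$$
which proves the claim.

**Mapping a cube into $\mathcal M'$.** Set $t_j=r_0+jw$. Choose an integer $n\ge2(t_D+w+1)$, and divide $Q=[-n,n]^D$ into unit cubes. Choose a vertex $a(\mathsf c)$ of each cell $\mathsf c$. Put $L=(n+1)\sqrt D$, so that $\|x_a\|\le L$ for vertices of $Q$, and put $T_j=(2j+1)L$.

We construct continuous maps
$$f_j:Q\to\mathcal M'\cap\{\|p\|\le(2j+2)L\}$$
such that $f_j(\mathsf c)\subset\widehat B_{a(\mathsf c)}(t_i,T_i)$ for every cell $\mathsf c$ of dimension $i\le j$. Start from $f_{-1}\equiv0$.

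Given $f_{j-1}$, consider a $j$-cell $\mathsf c$ and write $a=a(\mathsf c)$. Its image lies in $B_a(T_j)$. By monotonicity, the image of its boundary lies in $\widehat B_a(t_j,T_j)$. The retraction moves the image of $\mathsf c$ into the latter set while fixing its boundary. This homotopy stays in $\{\|p\|\le(2j+2)L\}$. Do this for all $j$-cells, and extend over $Q$ within the same set by the homotopy extension property. The result is $f_j$.

The parameters $n,t_j,T_j$ do not depend on $R$. For large $R$, the projection bound therefore gives
$$\|\pi f_D(u)-u\|\le t_D+1+w\le n/2\quad\text{on }Q .$$
For $\|y\|\le n/2$, the map $u\mapsto y+u-\pi f_D(u)$ sends $Q$ to itself. By Brouwer's theorem it has a fixed point, at which $\pi f_D(u)=y$. Thus $\pi(\mathcal M')$ contains a ball. ∎

## E Supporting Results

**Lemma E.1 (Bowls).** *Let $\mathbb T^k=\mathbb R^k/8\mathbb Z^k$, let $\mathbb B$ be its closed unit ball about $0$, and let $K=k(k+3)/2-1$. There are smooth maps $g:\mathbb T^k\to\mathbb R^K$ and $b:\mathbb T^k\to[0,\infty)$, and a constant $c_*>0$, with these properties.*

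1. *$g(0)=0$, and $\Delta g=0$ for $|s|\le2$.*
2. *$b=|s|^2$ near $0$, $b>0$ away from $0$, and $\Delta b=-1$ outside $\mathbb B$.*
3. *If $\lambda\ne0$ and $\|f\|_{C^2}\le c_*\|\lambda\|$, then $\langle\lambda,g\rangle+f$ has no trap in $\mathbb B$.*

*Proof.* The harmonic polynomials of degree at most two that vanish at $0$ form a space of dimension $K$. Let $g$ list a basis on $|s|\le2$, and extend it smoothly.

For $\lambda\ne0$, the Hessian of $\langle\lambda,g\rangle$ is constant and traceless on $\mathbb B$. Either it has a negative eigenvalue, or it vanishes and the gradient is a nonzero constant. Compactness of $\mathbb B\times\{\|\lambda\|=1\}$ gives property 3.

For $b$, solve $\Delta b_0=\phi-1$, where $\phi$ is smooth, has mean one and is supported inside $\mathbb B$. Add a constant to make $b_0$ positive, and interpolate with $|s|^2$ near $0$. ∎

**Lemma E.2 (A manifold through a lattice).** *For $1\le d<D$ and every large integer $R$, there is a smooth, compact, connected $d$-manifold $\mathcal M_R\subset\mathbb R^D$ without boundary that contains $\mathbb Z^D\cap[-R,R]^D$. Its reach lies in $[c_D,\sqrt D]$, where $c_D>0$ does not depend on $R$.*

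*Proof.* Order the points $y\in\mathbb Z^{D-1}\cap[-R,R]^{D-1}$ so that consecutive points are adjacent. Join the segments $[-R-1,R+1]\times\{y\}$ in this order by half-circles at alternating ends. Close the curve by an arc that goes around the outside, and smooth the joints at a fixed scale.

The resulting unit-speed curve $\gamma$ has derivatives of each order bounded independently of $R$. It also satisfies $\|\gamma(s)-\gamma(t)\|\ge c\min\{1,\operatorname{dist}(s,t)\}$. For $d=1$, take this curve.

For $d\ge2$, choose orthonormal normal fields $\nu_1,\dots,\nu_d$ with bounded derivatives. They are obtained by parallel transport, undoing the holonomy along a straight unit segment. Take the image of
$$(t,\omega)\mapsto\gamma(t)+c'\Big(\sum_i\omega_i\nu_i(t)-\nu_1(t)\Big),\qquad\omega\in S^{d-1}.$$
It contains $\gamma$. For small fixed $c'$ it lies in a uniform tubular neighborhood of $\gamma$, so it satisfies the same two kinds of bounds.

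Now apply the formula in Fact A.1. At parameter distance $h\le1$, the numerator is at least $ch^2$ and the denominator is at most $Ch^2$. At larger parameter distances, the ratio is at least $\|y-q\|/2\ge c$. This bounds the reach from below.

Finally, any open ball of radius $\sqrt D$ with the origin on its boundary contains a lattice point of $\mathcal M_R$. By Fact A.1, the reach is at most $\sqrt D$. ∎
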